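# Local Monotonicity and Interior Point Maps over Symmetric Cones: A Classification of Domains and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshise's homeomorphism and convexity theorems for complementarity problems over a symmetric cone $K$ assume inequalities between arbitrarily distant points. We determine how far these assumptions can be localized. Let $\dim K\ge2$, and consider open domains that equal the interior of their closure. The everywhere-monotonicity inequality without correction term passes from nearby points to all points exactly on the convex domains on which no function $\langle a,x\rangle+\langle b,y\rangle$ with $\langle a,b\rangle<0$ is bounded below. The set $\operatorname{int}K\times\operatorname{int}K$ is such a domain. Hence a pointwise Jacobian inequality, with boundedness and rank conditions on the free variables, suffices for both theorems.

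Examples show that this set is minimal. The implication fails on every smaller open convex cone, and if $\dim K\ge3$, an arbitrarily slight narrowing of $K$ allows arbitrarily many centers with the same parameter on one component of the feasible set. A failure of local monotonicity confined to any prescribed open subset can produce a nonmonotone pair on a central path.

**Key words.** Complementarity problem, symmetric cone, interior point map, local monotonicity, global univalence

## 1 Introduction

Let $(V,\circ)$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$, scalar product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $K$. The mixed complementarity problem asks for $(x,y,z)\in K\times K\times\mathbb R^m$ with $F(x,y,z)=0$ and $x\circ y=0$. Its interior point trajectories are preimages of curves under
$$H(x,y,z):=(x\circ y,\ F(x,y,z)),$$
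where $(x,y)$ ranges over
$$\mathcal U:=\{(x,y)\in\operatorname{int}K\times\operatorname{int}K:\ x\circ y\in\operatorname{int}K\}.$$
We call $(x,y)\in\mathcal U$ *central* if $x\circ y=\mu e$ for some $\mu>0$.

Monteiro and Pang analyzed $H$ for the orthant [9] and the semidefinite cone [10], and Faybusovich [2] treated linear problems over symmetric cones. Yoshise [12] obtained the nonlinear theory for all symmetric cones. Her hypotheses leave the domain of $F$ unspecified, because her homogeneous model is not defined on the whole boundary. We show that the domain decides whether these hypotheses are local.

Let $\Omega\subseteq V\times V$ be open and let $F:\Omega\times\mathbb R^m\to V\times\mathbb R^m$ be continuous. The symbol $\Delta$ denotes the difference of a quantity between two points.

**Assumption 1.1 (Assumption 1.1 of [12])**

(i) (Equilevel-monotonicity) $\Delta F=0$ implies $\langle\Delta x,\Delta y\rangle\ge0$.

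(ii) ($z$-boundedness) $z$ is bounded along every sequence along which $x$, $y$ and $F$ are bounded.

(iii) ($z$-injectivity) $\Delta x=\Delta y=0$ and $\Delta F=0$ imply $\Delta z=0$.

**Assumption 1.2 (Assumption 3.11 of [12])** (Everywhere-monotonicity) There are a continuous map $\phi:\Omega\times\mathbb R^m\to V\times\mathbb R^m$ and a continuous function $c$ on $(V\times\mathbb R^m)^2$, vanishing on the diagonal, such that all points $u,u'$ of the domain satisfy
$$\langle\Delta x,\Delta y\rangle\ \ge\ \langle\Delta F,\Delta\phi\rangle+c(F(u),F(u')).\tag{1}$$

**Theorem 1.3 (Theorems 3.10 and 3.12 of [12])** *Let $\Omega=\operatorname{int}K\times\operatorname{int}K$. Under Assumption 1.1, $H$ is a homeomorphism from $\mathcal U\times\mathbb R^m$ onto $\operatorname{int}K\times F(\mathcal U\times\mathbb R^m)$. If Assumption 1.2 also holds, then $F(\mathcal U\times\mathbb R^m)$ is open and convex.*

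We say that an assumption holds *locally* if its two-point conditions hold within some neighborhood of each point. Condition (ii), which is void when $m=0$, is retained, and $\phi$ and $c$ remain globally defined.

For $F=y-\psi(x)$, one passes from local to global monotonicity by integrating along a segment. This is not available for implicit problems, since a segment joining two points of a level set generally leaves it. Even the case $\Omega=V\times V$, $F=G(x-y)$, $\phi=-F/4$ contains a form of Hadamard's theorem [4]: a locally expanding map $G:V\to V$ is globally expanding. The following notion turns out to be decisive.

**Definition 1.4** Let $E$ be a Euclidean space. A nonempty open set $\Omega\subseteq E\times E$ is *admissible* if it is convex and $\langle a,b\rangle\ge0$ whenever $\langle a,x\rangle+\langle b,y\rangle$ is bounded below on $\Omega$.

By self-duality, $\operatorname{int}K\times\operatorname{int}K$ is admissible.

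Section 2 collects the lemmas we need. In Section 3 we prove that on admissible domains the two local assumptions, with $c=0$, imply the global ones. We also show that on $\operatorname{int}K\times\operatorname{int}K$, Assumption 1.1 is equivalent to its local version together with connectedness of the level sets.

Section 4 gives the converse. Our main result, Theorem 4.3, states that for $n\ge2$ and $\Omega=\operatorname{int}\operatorname{cl}\Omega$, inequality (1) with $c=0$ is local if and only if $\Omega$ is admissible. We also show that a quadratic correction $c$ can be tolerated, while no correction of larger order can.

Section 5 constructs examples at the level of central paths. Theorem 5.1 narrows the cone, and Theorem 5.2 removes an arbitrary open subset of the interior. We then show that the homeomorphism itself needs only the local Assumption 1.1 on $\mathcal U$ and connected level sets there. For every nonpolyhedral $K$, this is strictly weaker than Assumption 1.1 on $\mathcal U$.

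The closest earlier work known to us is by Khanh, Khoa, Martínez-Legaz and Mordukhovich [6]. They obtain global from local monotonicity for continuous single-valued operators on convex domains, and for locally maximal monotone operators with closed graph under global hypomonotonicity; see also [7]. Our sets are closed only relative to $\Omega$, need not be graphs of functions, and are not assumed to satisfy any global inequality. We use Minty's coordinates [8] and the continuation method of [11, Section 5.3]. On the whole space this is the familiar argument that a closed spacelike submanifold is an entire graph (see [5] for hypersurfaces), and we claim no novelty for that case. The new step is the flow of Lemma 3.1, which deals with the boundary of $\Omega$.

## 2 Some key lemmas

We write $L(x)$ for multiplication by $x$ and $P(x)$ for the quadratic representation; see [1]. For $p=(x,y)\in E\times E$, put
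$$q(p):=\langle x,y\rangle,\qquad s:=x+y,\qquad d:=x-y,$$
so that
$$4q(\Delta p)=\|\Delta s\|^2-\|\Delta d\|^2.\tag{2}$$
A set is *monotone* if $q(\Delta p)\ge0$ for any two of its points.

**Proposition 2.1 (Lemma 2.7 of [12] and its proof)**

(i) *If $x,y\in K$ and $\langle x,y\rangle=0$, then $x\circ y=0$.*

(ii) *If $x,y\in K$ and $x\circ y\in\operatorname{int}K$, then $(x,y)\in\mathcal U$.*

(iii) *If $x,y\in\operatorname{int}K$, then $L(x)L(y)+L(y)L(x)\succ L(x\circ y)$.*

(iv) *If $(x,y)\in\mathcal U$, $x\circ\eta+y\circ\xi=0$ and $\langle\xi,\eta\rangle\ge0$, then $\xi=\eta=0$.*

**Lemma 2.2 (cf. Section 5.3 of [11])** *Let $f:M\to E$ be a local homeomorphism on a metric space, let $u_0\in M$, and let $B\ni f(u_0)$ be open and convex. Suppose that every path $\gamma:[0,1)\to M$ with $\gamma(0)=u_0$ and $f(\gamma(t))=(1-t)f(u_0)+tv$ for some $v\in B$ has relatively compact image. Then $f$ maps the component of $u_0$ in $f^{-1}(B)$ homeomorphically onto $B$.*

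**Proof:** Lifts of a path from a given point are unique. Each $\gamma$ as above has an accumulation point as $t\to1$, and a local inverse of $f$ at that point continues $\gamma$. Hence the whole segment from $f(u_0)$ to any $v\in B$ lifts. Let $g(v)$ be the endpoint of the lift.

The map $g$ is continuous, since nearby segments lift through the same finite chain of local inverses. Also $f\circ g$ is the identity. The connected set $g(B)$ is therefore open. It is closed in $f^{-1}(B)$ because it is the fixed point set of $g\circ f$. ∎

We call a linear map $T:V\times V\to V$ *strictly monotone* if $q>0$ on $\ker T\setminus\{0\}$.

**Lemma 2.3** *Assumptions 1.1 and 1.2 hold locally with $c=0$ in each of the following cases.*

(i) *$F$ and $\phi$ are $C^1$, $F$ is $z$-bounded, $\partial F/\partial z$ is injective, and at every point*
$$\langle\xi,\eta\rangle\ge\langle F'v,\phi'v\rangle\quad\text{for all }v=(\xi,\eta,\nu)\in V\times V\times\mathbb R^m.\tag{3}$$

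(ii) *$m=0$, $F$ is $C^1$, and $F'(\Omega)$ lies in a compact set of strictly monotone maps.*

**Proof:** (i): Let $E=V\times(V\times\mathbb R^m)$ and consider the immersion
$$\iota:=((x,F),(y,-\phi)):\ \Omega\times\mathbb R^m\to E\times E.\tag{4}$$
By (3), its coordinates $s,d$ satisfy $\|d'v\|\le\|s'v\|$. Thus $s'$ is injective, and by dimension $s$ is a local diffeomorphism. On a small ball $d\circ s^{-1}$ is nonexpansive, which is (1) with $c=0$. Local $z$-injectivity holds because $(x,y,F)$ is an immersion.

(ii): We use the argument of Finsler's lemma [3]. There is $\lambda>0$ with $q(\zeta)+\lambda\|T\zeta\|^2\ge0$ for all $\zeta$ and all $T$ in the compact set. Otherwise, letting $\lambda\to\infty$ gives a member $T$ and a unit vector $\zeta$ with $T\zeta=0$ and $q(\zeta)\le0$. Now apply (i) with $\phi=-\lambda F$. ∎

The next lemma explains why a central path can detect what happens anywhere in the interior.

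**Lemma 2.4** *Every $p_0\in\operatorname{int}K\times\operatorname{int}K$ lies on an open segment whose endpoints $p_\pm=(x_\pm,y_\pm)$ are central and satisfy $x_+\ne x_-$ and $q(p_+-p_-)=0$.*

**Proof:** Let $p_0=(x_0,y_0)$. The linear map $(x,y)\mapsto(P(x_0^{-1/2})x,P(x_0^{1/2})y)$ preserves $q$, the interior and the central pairs. So we may assume that $x_0=e$ and $y_0=\sum w_ie_i$ for a Jordan frame $e_1,\dots,e_r$.

Let $w_*$ be the minimum and $\bar w$ the mean of the $w_i$. Put $\mu_-=w_*/4$ and $\theta=w_*/(4\bar w)$, and define $\mu_+>\mu_-$ by $(1-\theta)\mu_-+\theta\mu_+=\bar w$. The function
$$g(\tau)=(1-\theta+\theta\tau)\big((1-\theta)\mu_-+\theta\mu_+/\tau\big)$$
tends to infinity at both ends of $(0,\infty)$. Its minimum is
$$\big((1-\theta)\sqrt{\mu_-}+\theta\sqrt{\mu_+}\big)^2<\big(\sqrt{\mu_-}+\sqrt{\theta\bar w}\big)^2=w_*.$$
Hence $g(\tau)=w_i$ has two roots, and we choose a root $\tau_i\ne1$. Set
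$$x_-=\sum_i\frac{e_i}{1-\theta+\theta\tau_i},\qquad x_+=\sum_i\frac{\tau_ie_i}{1-\theta+\theta\tau_i},\qquad y_\pm=\mu_\pm x_\pm^{-1}.$$
Then $p_0=(1-\theta)p_-+\theta p_+$, and
$$\theta(1-\theta)q(p_+-p_-)=(1-\theta)q(p_-)+\theta q(p_+)-q(p_0)=r\bar w-r\bar w=0.\qquad∎$$

**Lemma 2.5** *Let $O\subseteq V\times V$ be an open neighborhood of $p_0$, let $p_\pm=p_0+t_\pm\zeta_0$ with $t_-<0<t_+$, and let $\sigma$ be a linear functional with $\sigma(\zeta_0)=1$. There is a smooth $f:V\times V\to\mathbb R$ such that $f(p)=\sigma(p-p_0)$ outside a compact set, $f'(p)\zeta_0\ge1$ for $p\notin O$, and $f(p_+)<f(p_-)$.*

**Proof:** Write $p=p_0+t\zeta_0+\zeta_1$ with $\zeta_1\in\ker\sigma$. Choose $0<\delta<\min|t_\pm|$ so that $O$ contains the cylinder $|t|\le\delta$, $\|\zeta_1\|\le\delta$.

Take a smooth compactly supported $\alpha$ that vanishes on $(-\infty,-\delta]$, is nonincreasing on $[\delta,\infty)$, and satisfies $\alpha(t_+)>t_+-t_-$. Take a smooth $\beta\ge0$ supported in $\|\zeta_1\|\le\delta$ with $\beta(0)=1$. Then $f=t-\alpha(t)\beta(\zeta_1)$ has the required properties. ∎

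## 3 From local to global monotonicity

We first construct a deformation that fixes a given compact set, never decreases $q(\Delta p)$, and makes the boundary distant along monotone paths.

**Lemma 3.1** *Let $\Omega\subseteq E\times E$ be admissible, let $Z\subset\Omega$ be nonempty and compact, and let $R>0$. There are a homeomorphism $\Phi$ of $E\times E$ and a continuous function $\rho\ge0$ on $E\times E$ such that*

(i) *$\Phi(p)=p$ and $\rho(p)=0$ for $p\in Z$,*

(ii) *$q(\Phi(p)-\Phi(p'))\ge q(p-p')+(\rho(p)-\rho(p'))^2$ for all $p,p'$,*

(iii) *$\{p:\rho(p)\le R\}\subseteq\Omega$.*

**Proof:** Choose $\epsilon>0$ so that the $4\epsilon$-neighborhood of $Z$ lies in $\Omega$. Let $Q$ be the set of points whose open $2\epsilon$-ball lies in $\Omega$. This set is closed and convex. It contains $Z$, and it contains $(p_0+\Omega)/2$ for every $p_0\in Z$.

Let $\Pi$ be the metric projection onto $Q$, and write
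$$p-\Pi p=(a(p),b(p)),\qquad\delta(p)=\|p-\Pi p\|.$$
The functional defined by $p-\Pi p$ is bounded above on $Q$, and hence on $\Omega$. Admissibility gives
$$\langle a(p),b(p)\rangle\ge0.\tag{5}$$

Let $\Phi_t$ be the flow of the globally Lipschitz system
$$\dot x=b(x,y),\qquad\dot y=a(x,y).$$
Each $\Phi_t$ is a homeomorphism that fixes $Q$ pointwise. Since the gradient of $\delta^2/2$ is $(a,b)$, (5) shows that $\delta$ is nondecreasing along the flow. Since $I-\Pi$ is firmly nonexpansive, any two solutions satisfy
$$\frac{d}{dt}\langle\Delta x,\Delta y\rangle=\langle\Delta x,\Delta a\rangle+\langle\Delta y,\Delta b\rangle\ge\|\Delta a\|^2+\|\Delta b\|^2\ge(\Delta\delta)^2.\tag{6}$$

Put
$$T=R^2/\epsilon^2,\qquad\Phi=\Phi_T,\qquad\rho(p)=T^{-1/2}\int_0^T\delta(\Phi_t(p))\,dt.$$
Property (i) is clear. Integrating (6) and applying the Cauchy–Schwarz inequality gives (ii). Finally, $\rho(p)\ge\sqrt T\,\delta(p)$. Thus $\rho(p)\le R$ implies $\delta(p)\le\epsilon$, and so $p\in\Omega$. ∎

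**Theorem 3.2** *Let $\Omega\subseteq E\times E$ be admissible, and let $M$ be a connected metrizable manifold without boundary, of dimension $\dim E$. Let $\iota:M\to\Omega$ be continuous and proper. Suppose that every point has a neighborhood on which $\iota$ is injective and has monotone image. Then $\iota$ is injective and $\iota(M)$ is monotone.*

**Proof:** Let $s,d$ be the coordinates of $\iota$. Join given points $u_0,u_1$ by a compact path $\Gamma\subseteq M$. Choose an open ball $B$ about $s(u_0)$, of radius $R$, that contains $s(\Gamma)$. Apply Lemma 3.1 with $Z=\iota(\Gamma)$, and let $\tilde s,\tilde d$ be the coordinates of $\Phi\circ\iota$. On each neighborhood from the hypothesis, (2) gives
$$\|\Delta\tilde s\|^2\ \ge\ \|\Delta\tilde d\|^2+4\big(\Delta(\rho\circ\iota)\big)^2.\tag{7}$$
Thus $\tilde s$ is locally injective. By invariance of domain it is a local homeomorphism.

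Let $\gamma:[0,1)\to M$ start at $u_0$ and lift a radial segment of $B$ through $\tilde s$. By (7), along $\gamma$ we have $\|\tilde d-\tilde d(u_0)\|\le R$ and $\rho\circ\iota\le R$. Hence $\iota\circ\gamma$ stays in the intersection of $\{\rho\le R\}$ with the preimage of a closed ball under $\Phi$. This is a compact subset of $\Omega$. Since $\iota$ is proper, the image of $\gamma$ is relatively compact.

By Lemma 2.2, $\tilde s$ maps the component of $u_0$ in $\tilde s^{-1}(B)$ homeomorphically onto $B$. This component contains $\Gamma$, because $\Phi$ fixes $Z$. On the component, (7) makes $\tilde d$ a locally nonexpansive function of $\tilde s\in B$. As $B$ is convex, this function is nonexpansive. Therefore
$$\|d(u_1)-d(u_0)\|\le\|s(u_1)-s(u_0)\|,$$
and $s(u_1)=s(u_0)$ only if $u_1=u_0$. ∎

**Theorem 3.3** *Let $\Omega\subseteq V\times V$ be admissible and let $F$ satisfy Assumption 1.1 locally.*

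(i) *Conditions (i) and (iii) of Assumption 1.1 hold for any two points in the same component of a level set of $F$.*

(ii) *If Assumption 1.2 holds locally with $c=0$, then both assumptions hold globally, with the same $\phi$ and with $c=0$.*

**Proof:** (i): By (2), the map $(x+y,F)$ is locally injective, and hence a local homeomorphism. Each nonempty level set is therefore an $n$-manifold. By $z$-boundedness, its projection $(x,y,z)\mapsto(x,y)$ into $\Omega$ is proper. Apply Theorem 3.2 to each component.

(ii): The map $\iota$ in (4) takes values in the admissible set
$$\{((x,v),(y,v')):\ (x,y)\in\Omega,\ v,v'\in V\times\mathbb R^m\}.$$
It is proper into this set by $z$-boundedness, and it is locally injective. Its domain is connected and has dimension $2n+m=\dim E$. By Theorem 3.2, $\iota$ is injective and (1) holds globally. Equilevel-monotonicity follows.

Suppose that distinct points $u_0,u_1$ have the same $x$, $y$ and $F$. Then $\phi(u_0)\ne\phi(u_1)$. Let $p_\theta=(1-\theta)\iota(u_0)+\theta\iota(u_1)$. For every $u$, the function $\theta\mapsto q(p_\theta-\iota(u))$ is affine, and hence nonnegative on $[0,1]$.

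The $s$-coordinate of $\iota$ is a local homeomorphism. So for small $\theta>0$ there is a point $u_\theta$, tending to $u_0$ as $\theta\to0$, whose $s$-coordinate is that of $p_\theta$. By (2), $\iota(u_\theta)=p_\theta$. Then $u_\theta\neq u_0$ has the same $x$, $y$ and $F$ as $u_0$, contradicting local $z$-injectivity. ∎

**Corollary 3.4 (cf. Theorems 3.10 and 3.12 of [12])** *Let $\Omega=\operatorname{int}K\times\operatorname{int}K$.*

(i) *Either hypothesis of Lemma 2.3 implies all conclusions of Theorem 1.3.*

(ii) *Assumption 1.1 holds if and only if it holds locally and every nonempty level set of $F$ is connected.*

**Proof:** In view of Theorem 3.3, it remains to show that Assumption 1.1 makes a level set $M$ connected. Let $(x_0,y_0,z_0)\in M$, and choose $\mu>0$ with $v:=y_0-\mu x_0^{-1}\in K$. Consider the map
$$M\times\mathbb R\to V\times\mathbb R,\qquad(x,y,z,\theta)\mapsto(y-\theta v-\mu x^{-1},\ \theta).$$
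It is injective, because $\langle\Delta x,\Delta(x^{-1})\rangle<0$ when $\Delta x\ne0$. By invariance of domain it is open.

Let $S$ be the preimage of $\{0\}\times[0,1]$. On $S$, the inequality $\langle x-x_0,y-y_0\rangle\ge0$ gives
$$\langle x,x_0^{-1}\rangle+\langle x_0,x^{-1}\rangle\le2r+\langle x_0,v\rangle/\mu.$$
So $x$ and $y$ stay in compact subsets of $\operatorname{int}K$, and $S$ is compact by $z$-boundedness. The values of $\theta$ on $S$ thus form an open and closed subset of $[0,1]$ containing $1$. Hence $S$ is an arc, and it joins $(x_0,y_0,z_0)$ to a point with $x\circ y=\mu e$. Finally, $M\cap(\mathcal U\times\mathbb R^m)$ is connected by Theorem 1.3. ∎

## 4 Classification of the domains

All examples from now on have $m=0$.

**Proposition 4.1** *Let $n\ge2$, and let $\Omega$ be nonempty, open and convex but not admissible. There is a real analytic $F$ that satisfies Assumptions 1.1 and 1.2 locally on $\Omega$ with $c=0$ and is not equilevel-monotone.*

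**Proof:** Choose $a,b,\beta$ with $\|a\|=1$, $\langle a,b\rangle<0$ and $\langle a,x\rangle+\langle b,y\rangle>\beta$ on $\Omega$. The operator
$$A=I-aa^T-\frac{bb^T}{\langle a,b\rangle}$$
is positive definite, and $Aa=-b$. Put $v=x-Ay$, and use an orthonormal basis $a,a_2,\dots,a_n$ of $V$. Then $v_1>\beta$ on $\Omega$. For $k>0$, define $F=G(v)$ by
$$G(v)=\Big(\tfrac1k\exp(k(v_1-\beta))\cos kv_2,\ \tfrac1k\exp(k(v_1-\beta))\sin kv_2,\ v_3,\dots,v_n\Big).\tag{8}$$
Where $v_1>\beta$, the derivative $G'$ shortens no vector. Hence
$$4\langle\xi,\eta\rangle\ge-\langle\xi-A\eta,A^{-1}(\xi-A\eta)\rangle\ge-\|A^{-1}\|\,\|F'(\xi,\eta)\|^2$$
on $\Omega$, and Lemma 2.3(i) applies with $\phi=-\|A^{-1}\|F/4$.

Fix $p\in\Omega$. For large $k$, the point $p'=p+(\pi/k)(a_2,-A^{-1}a_2)$ lies in $\Omega$. It satisfies $F(p')=F(p)$ and $q(p'-p)<0$. ∎

**Proposition 4.2** *Let $\Omega=\operatorname{int}\operatorname{cl}\Omega$ be nonconvex. There are smooth $F$ and $\phi$ for which (1) with $c=0$ holds locally on $\Omega$ but not globally.*

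**Proof:** The set $\operatorname{cl}\Omega$ is nonconvex. So a segment with endpoints $p_\pm\in\Omega$ contains a point $p_0$ of $O:=(V\times V)\setminus\operatorname{cl}\Omega$. Let $\zeta_0=p_+-p_-$. Choose $\tau\in\{1,2\}$ so that the linear map $F(x,y)=x-\tau y$ satisfies $F\zeta_0\ne0$. Put $S(x,y)=x+\tau y$ and
$$v=\frac{F\zeta_0}{\|F\zeta_0\|^2},\qquad\sigma(\zeta)=\langle F\zeta,v\rangle,\qquad\zeta_1=\zeta-\sigma(\zeta)\zeta_0,\qquad Q(\zeta)=\frac{\|S\zeta_1\|^2+\|F\zeta_1\|^2}{4\tau}.$$
The quadratic form $q-Q$ vanishes on $\ker F$. It therefore equals $\langle F\zeta,\phi_0\zeta\rangle$ for some linear map $\phi_0$.

Take $f$ from Lemma 2.5 and let $\phi=\phi_0-\epsilon fv$. Then
$$q(\Delta p)-\langle\Delta F,\Delta\phi\rangle=Q(\Delta p)+\epsilon\,\sigma(\Delta p)\,\Delta f.$$
For the pair $p_\pm$, the right side equals $\epsilon(f(p_+)-f(p_-))<0$.

On the other hand, $f'$ is bounded. So there are constants $C_1,C_2>0$ such that, for $p\notin O$,
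$$Q(\zeta)+\epsilon\,\sigma(\zeta)f'(p)\zeta\ \ge\ C_1\|\zeta_1\|^2+\epsilon\big(\sigma(\zeta)^2-C_2|\sigma(\zeta)|\,\|\zeta_1\|\big).$$
This is nonnegative for small $\epsilon>0$. Thus (3) holds on $\Omega$, and Lemma 2.3(i) applies. ∎

Theorem 3.3(ii) and the two propositions together prove our main result.

**Theorem 4.3** *Let $n\ge2$, and let $\Omega\subseteq V\times V$ be nonempty with $\Omega=\operatorname{int}\operatorname{cl}\Omega$. The following are equivalent.*

(a) *For every $m\ge0$, every $F$ that satisfies Assumptions 1.1 and 1.2 locally with $c=0$ satisfies them globally, with the same $\phi$ and with $c=0$.*

(b) *$\Omega$ is admissible.*

**Corollary 4.4** *No nonempty open convex cone $\Omega\subsetneq\operatorname{int}K\times\operatorname{int}K$ is admissible. If $n\ge2$, Proposition 4.1 therefore applies to every such cone.*

**Proof:** The dual cone of $\Omega$ contains $K\times K$ and some $(a,b)\notin K\times K$, say with $a\notin K$. Choose $b'\in K$ with $\langle a,b'\rangle<0$. For $t>0$, the vector $(a,b+tb')$ lies in the dual cone, and $\langle a,b+tb'\rangle<0$ for large $t$. ∎

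A correction term with $c(v,v')\ge-\lambda\|v-v'\|^2$ is removed by replacing $\phi$ with $\phi-\lambda F$. So Theorem 1.3 also holds under the local assumptions with such a term. The quadratic order is optimal.

**Proposition 4.5** *Let $n\ge2$, and let $\omega\ge0$ be continuous on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)/t^2\to\infty$ as $t\downarrow0$. There is a map $F$ that satisfies both assumptions locally on $\operatorname{int}K\times\operatorname{int}K$, with $c(v,v')=-\omega(\|v-v'\|)$, for which $H$ is infinite-to-one on $\mathcal U$ and $F(\mathcal U)$ is nonconvex.*

**Proof:** Take $\phi=0$ and $F=G(x-y)$, where $G$ is given by (8) with $k=1$ and $\beta=0$. Since $G$ is a local diffeomorphism, on a sufficiently small neighborhood of any point there is a constant $C$ with
$$q(\Delta p)\ge-\|\Delta d\|^2/4\ge-C\|\Delta F\|^2\ge-\omega(\|\Delta F\|).$$
The difference $x-y$ takes every value $v\in V$ on $\mathcal U$, as the pair $(v+te,te)$ shows for large $t$. By Theorem 1.3, $(x\circ y,x-y)$ maps $\mathcal U$ bijectively onto $\operatorname{int}K\times V$. Both claims follow, because $G$ is periodic in $v_2$ and has image $(\mathbb R^2\setminus\{0\})\times\mathbb R^{n-2}$. ∎

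## 5 Central paths on smaller domains

Proposition 4.1 uses disconnected level sets. We now show that the failure also occurs within one component, and that it destroys the uniqueness of centers. For $\kappa>1$, let
$$K_\kappa:=\{x\in V:\ \lambda_{\max}(x)<\kappa\lambda_{\min}(x)\}.$$
These open convex cones increase to $\operatorname{int}K$ as $\kappa\to\infty$.

**Theorem 5.1** *Let $n\ge3$, $\kappa>1$ and $N\ge2$. There is a smooth $F:V\times V\to V$ that satisfies the hypothesis of Lemma 2.3(ii) on $K_\kappa\times K_\kappa$, and for which one component of $F^{-1}(0)\cap(K_\kappa\times K_\kappa)$ contains $N$ distinct solutions of $x\circ y=e$.*

**Proof:** *Step 1: a corner of the domain.* Since $n\ge3$, we have $r\ge2$. For a Jordan frame $e_1,\dots,e_r$, put
$$x_0=\kappa e_1+\sqrt\kappa\,(e_2+\dots+e_{r-1})+e_r,\qquad y_0=x_0^{-1},\qquad p_0=(x_0,y_0).$$
The concave function $\kappa\lambda_{\min}-\lambda_{\max}$ vanishes at $x_0$ and $y_0$. The extreme eigenvalues are simple at both points, so the function is differentiable there, with gradients $a=\kappa e_r-e_1$ and $b=\kappa e_1-e_r$. As $t\to\infty$, the open sets $\Omega_t=t(K_\kappa\times K_\kappa-p_0)$ therefore increase to
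$$W=\{(\xi,\eta):\ \langle a,\xi\rangle>0,\ \langle b,\eta\rangle>0\}.$$

Note that $\langle a,b\rangle=-2\kappa<0$. Expand $\xi=(\xi_1,\bar\xi)$ in a basis consisting of $b/\langle a,b\rangle$ and a basis of $a^\perp$. Expand $\eta=(\eta_1,\bar\eta)$ in the dual basis. Then
$$q=\xi_1\eta_1+\bar\xi\cdot\bar\eta,\qquad W=\{\xi_1>0,\ \eta_1<0\}.$$
Norms below are Euclidean in these coordinates.

The subspace $\Lambda=\{(\xi,\eta):x_0\circ\eta+y_0\circ\xi=0\}$ is a graph over $\xi$. Pairing its equation with $e_1$ and $e_r$ gives $\langle b,\eta\rangle=\langle a,\xi\rangle/\kappa$ on $\Lambda$. So $\Lambda$ contains a point $\zeta_*\in W$, which we normalize by $\xi_{*1}-\eta_{*1}=1$. It also contains a vector $\zeta_0=((0,\bar\xi_0),(0,\bar\eta_0))$ with $\bar\xi_0\ne0$.

*Step 2: a winding level set.* Let $v=\bar\eta_0-\bar\xi_0$. Since $n-1\ge2$, there is a unit vector $\nu\perp\bar\xi_0$. Consider the curve
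$$\tau\mapsto\tau\bar\xi_0+C\sin(\pi\tau)\,\nu,$$
and let $\Gamma$ be its part with $1\le\tau\le N$. Its arcs between consecutive integers have a common length $\ell$. Choose $C$ so that $\ell>2\|v\|$.

Extend the arc length divided by $\ell$ to a tubular neighborhood, constantly along normals, and cut it off away from $\Gamma$. This gives a smooth compactly supported $\alpha$ with
$$\alpha(j\bar\xi_0)=j\quad(1\le j\le N),\qquad\|\nabla\alpha\|=1/\ell\ \text{ on }\Gamma.$$
Take a smooth $\beta$, equal to $1$ on $\Gamma$, with compact support in the open set $\{\|\nabla\alpha\|\,\|v\|<1/2\}$. Let $g=\epsilon(2\beta-1)$, where $\epsilon>0$ is so small that $\|\nabla g\|\le1/2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-\epsilon]$ and to $1$ on $[0,\infty)$. Define $G=(G_1,\bar G)$, with values in $\mathbb R^n\cong V$, by
$$G_1=\eta_1-\xi_1+g(\bar\xi),\qquad\bar G=\bar\eta-\bar\xi-\chi(G_1)\,\alpha(\bar\xi)\,v.$$

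On $W$ we have $G_1<g(\bar\xi)$, so $\chi(G_1)\ne0$ forces $\beta(\bar\xi)>0$. Consequently, at every point of $W$, the derivative of $G$ has the form
$$G_1'(X,Y)=Y_1-X_1+\gamma\cdot\bar X,\qquad\bar G'(X,Y)=\bar Y-\bar X-D\bar X-G_1'(X,Y)\,w,$$
where $\|\gamma\|\le1/2$, $\|D\|\le1/2$, and $\|w\|$ is at most a fixed constant. The linear maps of this form make up a compact set. They are strictly monotone, since on their kernels $X$ determines $Y$ and
$$q(X,Y)\ge X_1^2-\tfrac12|X_1|\,\|\bar X\|+\tfrac12\|\bar X\|^2.$$

The set $G^{-1}(0)\cap W$ contains the arc
$$(\xi_1,\eta_1)=\epsilon(\xi_{*1},\eta_{*1}),\qquad\bar\xi\in\Gamma,\qquad\bar\eta=\bar\xi+\alpha(\bar\xi)v.$$
Translate $G$ so that its zero set moves by $\epsilon((0,\bar\xi_*),(0,\bar\eta_*))$. This translation preserves $W$. The arc now passes through the $N$ points $\epsilon\zeta_*+j\zeta_0$, which lie in $\Lambda$.

*Step 3: rescaling.* Put $F(p)=G(t(p-p_0))$. As $\Omega_t\subseteq W$, the hypothesis of Lemma 2.3(ii) holds on $K_\kappa\times K_\kappa$. With $(\xi,\eta)=t(p-p_0)$, the equations $F=0$ and $x\circ y=e$ become
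$$G(\xi,\eta)=0,\qquad x_0\circ\eta+y_0\circ\xi+t^{-1}\xi\circ\eta=0.$$
For $t^{-1}=0$, the $N$ points above are solutions, and they are nonsingular by Proposition 2.1(iv). They persist for large $t$ by the implicit function theorem.

Fix a compact connected neighborhood of the arc in the manifold $G^{-1}(0)\cap W$. For large $t$, it contains the $N$ solutions and lies in $\Omega_t$. ∎

One might instead keep all central pairs and give up local monotonicity only far away from them. The next theorem shows that the two-point inequality can then fail on a central path itself.

**Theorem 5.2** *Let $O\subseteq\operatorname{int}K\times\operatorname{int}K$ be nonempty and open. There is a smooth $F:V\times V\to V$ such that*

(i) *outside a compact set, $F=y-\psi(x)$ with $\psi$ affine and monotone,*

(ii) *the derivatives $F'(p)$, $p\notin O$, form a compact set of strictly monotone maps,*

(iii) *$F^{-1}(0)$ contains a path of central pairs whose endpoints satisfy $\langle\Delta x,\Delta y\rangle<0$.*

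**Proof:** Take $p_0=(x_0,y_0)\in O$ and $p_\pm$ from Lemma 2.4. Write $p_\pm=p_0+t_\pm\zeta_0$, where $t_-<0<t_+$, $\zeta_0=(h,k)$, $\|h\|=1$ and $\langle h,k\rangle=0$. Put
$$\xi_\perp=\xi-\langle h,\xi\rangle h,\qquad A\xi=\xi_\perp+\langle h,\xi\rangle k-\langle k,\xi\rangle h.$$
Then $Ah=k$ and $\langle\xi,A\xi\rangle=\|\xi_\perp\|^2$. A similar interpolation is used in Lemma 3.9 of [12]. Take $f$ from Lemma 2.5 with $\sigma(\xi,\eta)=\langle h,\xi\rangle$, and define
$$F_\epsilon(x,y)=y-y_0-A(x-x_0)-\epsilon f(x,y)h.$$
We show that $F=F_\epsilon$ works for small $\epsilon>0$. Property (i) is immediate.

(ii): Let $p\notin O$ and $(\xi,\eta)\in\ker F_\epsilon'(p)$. Then $\eta=A\xi+\epsilon\theta h$, where $\theta=f'(p)(\xi,\eta)$. Writing $\sigma=\langle h,\xi\rangle$ and solving for $\theta$, we get
$$\theta=\rho\,\big(\sigma f'(p)\zeta_0+f'(p)(\xi_\perp,A\xi_\perp)\big),\qquad\rho=\big(1-\epsilon f'(p)(0,h)\big)^{-1}.$$
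Since $f'$ is bounded, $\rho\in[1/2,2]$ for small $\epsilon$. For a constant $C$ independent of $p$ and $\epsilon$,
$$\langle\xi,\eta\rangle=\|\xi_\perp\|^2+\epsilon\theta\sigma\ \ge\ \|\xi_\perp\|^2+\epsilon\rho\big(\sigma^2-C|\sigma|\,\|\xi_\perp\|\big).$$
For small $\epsilon$ this is positive unless $\xi=0$, in which case $\eta=0$ as well. Compactness holds because $O$ is open and $F_\epsilon'$ is constant outside a compact set.

(iii): The map $F_0$ satisfies Assumption 1.1 and vanishes at $p_\pm$. By Theorem 1.3, these points are joined in $F_0^{-1}(0)$ by a central path $p(\mu)$, $\mu_-\le\mu\le\mu_+$. Along this path the derivative of $(x\circ y,F_0)$ is nonsingular, by Proposition 2.1(iv).

The implicit function theorem and compactness give a central path $p_\epsilon(\mu)$ in $F_\epsilon^{-1}(0)$, uniformly within a constant multiple of $\epsilon$ from $p(\mu)$. Its endpoints satisfy
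$$\langle\Delta x,\Delta y\rangle=\|(\Delta x)_\perp\|^2+\epsilon\langle h,\Delta x\rangle\Delta f=\epsilon(t_+-t_-)\big(f(p_+)-f(p_-)\big)+\mathcal O(\epsilon^2).$$
This is negative for small $\epsilon>0$. ∎

In particular, let $\Omega\subseteq\operatorname{int}K\times\operatorname{int}K$ be any open set that contains all central pairs and is not dense in the interior. Then the local assumptions on $\Omega$ do not imply equilevel-monotonicity, even within one component of a level set.

We finish by showing that on $\mathcal U$ the homeomorphism survives this loss.

**Theorem 5.3 (cf. Theorem 3.10 of [12])** *Let $F$ satisfy Assumption 1.1 locally on $\mathcal U\times\mathbb R^m$. Then $x\circ y$ maps every component of every nonempty level set homeomorphically onto $\operatorname{int}K$. The map $H$ is a homeomorphism onto $\operatorname{int}K\times F(\mathcal U\times\mathbb R^m)$ if and only if these level sets are connected.*

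**Proof:** Write $w=x\circ y$. Take two points of a level set in a small neighborhood of a given point. Their midpoint has $(\bar x,\bar y)\in\mathcal U$, and $\|\Delta d\|\le\|\Delta s\|$. With $\bar s=\bar x+\bar y$ and $\bar d=\bar x-\bar y$, we have
$$2\Delta w=\bar s\circ\Delta s-\bar d\circ\Delta d.$$
Put $h=L(\bar s)^{-1}\Delta s$. By Proposition 2.1(iii),
$$2\langle h,\Delta w\rangle=\|\Delta s\|^2-\langle L(\bar d)h,\Delta d\rangle\ge\tfrac12\big(\|L(\bar s)h\|^2-\|L(\bar d)h\|^2\big)\ge\lambda_{\min}(\bar x\circ\bar y)\|h\|^2.$$
Since $\|L(\bar s)\|\le\|\bar s\|$, it follows that
$$\|\Delta d\|\le\|\Delta s\|\le\frac{2\|\bar s\|}{\lambda_{\min}(\bar x\circ\bar y)}\,\|\Delta w\|.\tag{9}$$
Thus $H$ is locally injective, and so it is a local homeomorphism. The same is then true of $w$ on each level set.

Consider a lift of a segment of $\operatorname{int}K$ to a level set. By (9), $s$ is locally Lipschitz along the lift, and $\|\dot s\|\le C\|s\|$ almost everywhere. Gronwall's inequality bounds $s$, and hence $x,y\in K$ and $z$. By Proposition 2.1(ii), all limit points lie in $\mathcal U\times\mathbb R^m$. Lemma 2.2 with $B=\operatorname{int}K$ gives the first assertion. The second follows because a bijective local homeomorphism is a homeomorphism. ∎

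**Corollary 5.4** *If $K$ is not polyhedral, there is a smooth $F$ that satisfies Assumption 1.1 locally on $\mathcal U$ and has connected level sets in $\mathcal U$, but is not equilevel-monotone on $\mathcal U$.*

**Proof:** Let $O=\{(x,y)\in\operatorname{int}K\times\operatorname{int}K:\ x\circ y\notin K\}$. Suppose that this open set is empty. For an idempotent $u$ and $y\in K$, we then have $u\circ y\in K$ and $\langle u\circ y,e-u\rangle=0$. Proposition 2.1(i) gives $L(u)^2=L(u)$. So all off-diagonal Peirce spaces vanish, and $K$ is polyhedral, a contradiction.

Apply Theorem 5.2 to $O$, which is disjoint from $\mathcal U$. Only connectedness remains to be checked. For large $\mu$, the set $\{(x,y)\in\mathcal U:x\circ y=\mu e\}$ avoids the compact set in Theorem 5.2(i). By Theorem 1.3 applied to $y-\psi(x)$, it meets each level set of $F$ at most once. By Theorem 5.3, it meets every component of each level set in $\mathcal U$. ∎

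## 6 Concluding remarks

On $\operatorname{int}K\times\operatorname{int}K$, local inequalities with at most a quadratic correction suffice for the homeomorphism and convexity theorems of [12]. For $n\ge2$, the passage from local to global monotonicity fails if the cone is narrowed, if an open set is exempted, or if the correction has larger order.

Two questions remain open.

- Theorem 4.3 classifies the domains for inequality (1). For the componentwise conclusion of Theorem 3.3(i), we have proved only that admissibility is sufficient. Theorems 5.1 and 5.2 give domains on which that conclusion fails.
- The winding curve in Theorem 5.1 needs $n\ge3$. We do not know whether the theorem holds for the two-dimensional orthant.
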